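# On the Out-of-Sample Shape of Fairness Trade-Off Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the weight of a fairness penalty never increases that penalty on the training sample, but it may do so on new data. PAC bounds confine the test curve to a band around the training curve. We ask what more is true for $N$ hypotheses, a bounded loss and a fixed number of categories, the smallest of which holds $m$ of the $n$ observations, when $\log n\ll\log N\ll m$.

First, we characterise the possible joint configurations of category-level training and test losses, up to an error of smaller order than the PAC rate $r=\sqrt{\log N/m}$. There are exactly two constraints: an ellipsoidal bound, and a mirror symmetry acting on each category separately. For two categories in fixed proportions, while both keep a positive weight, the test curve can follow any continuous path in a quarter of an ellipse.

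Second, for two categories and the signed loss gap, we add up the increases in test disparity over $K$ equal steps that raise the log-ratio of the category weights by $\Lambda$ in total. The worst-case expectation has order $\min\{Kr,\ \Lambda r\log N,\ \sqrt{\Lambda r\log N}\}$, provided the steps are at most one and not extremely small, and the minority never gets more than twice the majority's weight.

## 1 Introduction

Partial debiasing is usually tuned by a sweep: one minimises a statistical loss plus $\lambda$ times a fairness penalty for several values of $\lambda$, and inspects the resulting curve. *On Learning with Fairness Trade-Offs* (Anonymous, n.d.), henceforth LFT, bounds the distance between the training and test versions of this curve in its Propositions 4 and 7. Class imbalance enters through a quantity $Z_S$. Its experiments then show something that these bounds do not describe: the training curve is monotone and the test curve is not. Could a finer analysis show that the test curve is at least U-shaped, or that it turns back only a few times?

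Agrawal et al. (2020) observed that partial debiasing can be fairer out of sample than full debiasing. Nachum & Jiang (2019) showed that individual predictions need not be monotone in the fairness slack. Uniform bounds for fair learning appear in Donini et al. (2018), and sharper category-level bounds in Cousins et al. (2024). Fallah et al. (2025) obtain minimax rates for the fairness–accuracy frontier in linear regression. These guarantees concern the size of the error along the curve. Chen et al. (2021) design arbitrary generalisation curves, but as a function of the dimension of a regression. Devillers et al. (2016) count the vertices of a convex hull under independent noise, whereas our hypotheses may be arbitrarily correlated. To our knowledge, neither the possible test curves nor the extent of their non-monotonicity has been determined.

**Our contributions.** We work with finite classes and bounded losses, in the range (1) below.

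- First, we characterise, to leading order, how training and test losses can be jointly arranged over a class (Theorem 1). Besides the optimal uniform bound, there is one further constraint.
- Second, for two categories in fixed proportions, we construct arbitrarily shaped test curves for exact minimisers (Proposition 2). This covers the squared penalty of LFT's experiments on any bounded range of $\lambda$. For the signed gap, while both weights stay positive, $Z_S$ is the exact asymptotic constant in the largest rise of test disparity.
- Last, for the signed gap, we find the order of the total rise along a regular grid, under the conditions of Theorem 2. For a single step, the PAC rate is attained down to step size $1/\log N$ and can be improved below it.

We borrow several tools. Lemma 1 uses Lindeberg's replacement method with a soft minimum, as in Chatterjee (2005). The examples are built from random energy models (Derrida, 1981). Lemma 2 is in the spirit of perturbation arguments for near-minimisers (Caponnetto & Rakhlin, 2006; Chatterjee, 2014).

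## 2 Trade-off curves and fairness penalties

### 2.1 Set-up and definitions

The sample $S$ is divided into $J\ge2$ *cells*, which may be categories or category–label pairs. We condition on the counts: cell $j$ contains $n_j$ draws from a distribution $D_j$, and all draws are independent. Put
$$n=\sum_j n_j,\qquad p_j=\frac{n_j}{n},\qquad m=\min_j n_j,\qquad Z_S=\sum_j p_j^{-1/2}.$$

**Definition 1.** A *problem* consists of the $D_j$, a class $\mathcal H$ with $|\mathcal H|\le N$, and a loss $\ell(h,z)\in[0,1]$. The vectors of empirical and true cell losses are $\mathbf L_S(h)$ and $\mathbf L_D(h)$, and $\mathbf G(h)=\mathbf L_S(h)-\mathbf L_D(h)$. Given a penalty $\phi$, let
$$\Phi_\lambda(x)=p\cdot x+\lambda\phi(x).$$
We write $h_\lambda$ for a minimiser of $\Phi_\lambda(\mathbf L_S(h))$, with ties broken arbitrarily.

This is LFT's objective with the same loss in both terms, as in its experiments. We set
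$$d=\log N,\qquad r=\sqrt{d/m},\qquad \varepsilon=(d/m)^{2/3}+\sqrt{(\log n)/m},$$
and assume throughout that
$$7J\log n\le d\le m.\tag{1}$$
Note that $\varepsilon=o(r)$ when $\log n\ll d\ll m$. Distances are Euclidean and $\odot$ is the coordinatewise product. The constants $c,C>0$ are absolute, $C_J$ depends only on $J$, and all may change from line to line.

**Remark 1.** Our examples specify only the joint law of the losses. Any such law on $\{0,1\}^{\mathcal H}$ comes from a classification problem. Give each $h$ its own feature, equal to $-y$ if $h$ is to err and to $y$ otherwise, and let $h$ predict that feature. No classifier reads the protected attribute. Similarly, losses in $[0,1]$ are error probabilities of randomised classifiers.

### 2.2 Fairness loss functions

When $J=2$ we label the cells $0$ and $1$, with $n_1\le n_0$, and write $\Delta_T=L_{T,1}-L_{T,0}$ for $T\in\{S,D\}$. We consider three penalties:

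- the *signed gap* $x_1-x_0$, which is LFT's Calders–Verwer penalty;
- the *absolute gap* $|x_1-x_0|$, the two-cell form of its equation (2);
- the *squared gap* $(x_1-x_0)^2$, used in its equation (14).

## 3 Characterising training and test losses

A rule that selects a hypothesis from its empirical cell losses, whether by a penalty or by a constraint, picks a point of the following set.

**Definition 2.** The *diagram* of a problem is the random set
$$\mathcal T_S=\{(\mathbf L_D(h),\mathbf G(h)):h\in\mathcal H\}.$$
A non-empty set $\mathcal A\subset[0,1]^J\times\mathbb R^J$ is *admissible* if every $(\theta,g)\in\mathcal A$ satisfies
$$\sum_j\frac{n_jg_j^2}{2\theta_j(1-\theta_j)}\le d\qquad(\text{with }0/0=0)\tag{E}$$
and
$$(\theta,\mathbf s\odot g)\in\mathcal A\quad\text{for all }\mathbf s\in[-1,1]^J.\tag{M}$$

Condition (E) is the sharp form of the union bound. Condition (M) is a mirror symmetry. Suppose that some hypothesis looks too good on two categories. Then another one, with the same true losses, looks equally too good on the first and correspondingly too bad on the second. This holds approximately without any symmetry assumption on the class or the data.

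**Lemma 1.** *Let $f(\theta,g)=\mathbb E\operatorname{dist}((\theta,g),\mathcal T_S)$. For every problem, every $(\theta,g)$ and every $\mathbf s\in[-1,1]^J$,*
$$f(\theta,\mathbf s\odot g)\le f(\theta,g)+(5J+2)(d/m)^{2/3}+\tfrac12\sqrt{J/m}.$$

Our first main result says that there is no other constraint. Let $d_H$ be the Hausdorff distance.

**Theorem 1.** *Assume (1).*

*(a) For every problem there is a deterministic admissible set $\mathcal A$ such that*
$$\mathbb P\big(d_H(\mathcal T_S,\mathcal A)\le C_J\varepsilon\big)\ge1-1/n.\tag{2}$$

*(b) For every admissible set $\mathcal A$ there is a problem with 0–1 loss for which (2) holds.*

The proofs are in Appendices A.2 and A.3.

## 4 Some consequences for trade-off curves

### 4.1 General penalties

Let $\phi$ be $K^\phi$-Lipschitz on $[-1,2]^J$, and let $I\subset[0,\infty)$ be non-empty. Call a family $(\theta_\lambda,g_\lambda)_{\lambda\in I}$ in $[0,1]^J\times\mathbb R^J$ *$\eta$-consistent* if each member satisfies (E) and
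$$\Phi_\lambda(\theta_\lambda+g_\lambda)\le\Phi_\lambda(\theta_{\lambda'}+\mathbf s\odot g_{\lambda'})+\eta(1+\lambda K^\phi)\tag{3}$$
for all $\lambda,\lambda'\in I$ and $\mathbf s\in[-1,1]^J$.

**Proposition 1.** *For every problem, with probability at least $1-1/n$, the curve $(\mathbf L_D(h_\lambda),\mathbf G(h_\lambda))_{\lambda\in I}$ is uniformly within $C_J\varepsilon$ of a $C_J\varepsilon$-consistent family.*

*Conversely, for every $\eta$-consistent family there is a problem with 0–1 loss in which, with the same probability, the family is followed to within $C_J\varepsilon$ by hypotheses minimising the empirical objective up to $(\eta+C_J\varepsilon)(1+\lambda K^\phi)$.*

*Proof.* The function $\Phi_\lambda$ is $(1+\lambda K^\phi)$-Lipschitz. For the first claim, choose $(\theta_\lambda,g_\lambda)\in\mathcal A$ within $C_J\varepsilon$ of the point of $h_\lambda$. By (M) and (2), each $(\theta_{\lambda'},\mathbf s\odot g_{\lambda'})$ is within $C_J\varepsilon$ of the point of some hypothesis, and that hypothesis does not beat $h_\lambda$. For the converse, apply Theorem 1(b) to $\{(\theta_\lambda,\mathbf s\odot g_\lambda):\lambda\in I,\ \mathbf s\in[-1,1]^J\}$. ∎

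### 4.2 Two categories and the role of $Z_S$

With two categories the description becomes explicit, and the examples work for exact minimisers. Fix $p_0,p_1$, and let $n\to\infty$ with $\log n\ll d\ll n$. Put
$$\rho=\sqrt{d/(2n)},\qquad E_+=\{u\in[0,\infty)^2:p_0u_0^2+p_1u_1^2\le1\}.$$

**Proposition 2.** *Fix $\bar\lambda>0$. The following hold with probability tending to one, uniformly over $\lambda\in[0,\bar\lambda]$ and over all exact minimisers.*

*(a) For the signed gap with $\bar\lambda<p_0$, and any sequence of problems, $\mathbf L_D(h_\lambda)-\mathbf L_S(h_\lambda)$ is within $o(\rho)$ of $\rho E_+$.*

*(b) Take the signed or absolute gap with $\bar\lambda<p_0$, or the squared gap with any $\bar\lambda$. For every continuous $\gamma:[0,\bar\lambda]\to E_+$ there are problems with 0–1 loss, and points $b_n\to(\frac12,\frac12)$, such that*
$$\mathbf L_S(h_\lambda)=b_n+o(\rho),\qquad \mathbf L_D(h_\lambda)=b_n+\rho\,\gamma(\lambda)+o(\rho).$$

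The proof is in Appendix A.4. The test curve may thus loop or oscillate at the full PAC scale while the training curve barely moves. For instance, $\gamma(\lambda)=(0,\,p_1^{-1/2}\lambda/\bar\lambda)$ makes both test loss and test disparity grow with $\lambda$, to leading order.

**Corollary 1.** *For the signed gap with $0<\bar\lambda<p_0$, with probability tending to one,*
$$\sup_{0\le\lambda<\lambda'\le\bar\lambda}\big[\Delta_D(h_{\lambda'})-\Delta_D(h_\lambda)\big]\le(Z_S+o(1))\sqrt{\frac{\log N}{2n}},$$
*and equality holds for some problems with 0–1 loss.*

*Proof.* Adding the two optimality inequalities gives $\Delta_S(h_{\lambda'})\le\Delta_S(h_\lambda)$. By (a), the rise is then at most $\rho[(u_1'-u_0')-(u_1-u_0)]+o(\rho)$ for some $u,u'\in E_+$. The bracket is at most $u_1'+u_0\le Z_S$. For equality, let $\gamma$ run from $(p_0^{-1/2},0)$ to $(0,p_1^{-1/2})$ in (b). ∎

## 5 How often debiasing can backfire

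Proposition 2 allows any fixed number of reversals. We now ask how much reversal is possible at given $n$ and $N$.

With the signed gap and $0\le\lambda<p_0$, the objective is proportional to $L_{S,0}+w(\lambda)L_{S,1}$, where
$$w(\lambda)=\frac{p_1+\lambda}{p_0-\lambda}.$$

**Definition 3.** A *grid of step $\tau\in(0,1]$* is a sequence $0\le\lambda_0<\dots<\lambda_K<p_0$ with $w(\lambda_k)=w(\lambda_0)e^{k\tau}$. Its length is $\Lambda=K\tau$. The *total reversal* along it is
$$\mathrm{Rev}=\sum_{k=1}^K\big(\Delta_D(h_{\lambda_k})-\Delta_D(h_{\lambda_{k-1}})\big)_+ .$$

The in-sample analogue of $\mathrm{Rev}$ is zero. Uniform convergence, as in LFT's Proposition 7, gives $\mathbb E\,\mathrm{Rev}\le CKr$.

**Theorem 2.** *Let $J=2$, assume (1), take the signed gap, and put*
$$M=\min\big\{Kr,\ \Lambda dr,\ \sqrt{\Lambda dr}\big\}.$$

*(a) For every problem and every grid, $\mathbb E\,\mathrm{Rev}\le C(M+Kr^{3/2})$.*

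*(b) For every grid with $w(\lambda_K)\le2$ and $K<\sqrt N$, there is a problem with losses in $[0,1]$ such that $\mathbb E\,\mathrm{Rev}\ge c(M+Kr^2)$ for every tie-breaking rule. The same problem works for the absolute gap.*

*In particular, if $w(\lambda_K)\le2$ and $\tau\ge\max\{\sqrt r/d,\ K/m\}$, the worst-case value of $\mathbb E\,\mathrm{Rev}$ is of order $M$.*

The proof is in Appendix A.6. We draw three consequences.

- **One step.** For $K=1$, the expected rise is at most $Cr(\tau d+\sqrt r)$. When $r\to0$, this improves on the PAC rate whenever $\tau\ll1/\log N$. By (b), no improvement is possible for $\tau\ge1/\log N$.
- **Sample size.** Take $\tau=1/d$, $\Lambda$ of order one and $w(\lambda_K)\le2$. The worst-case expected reversal vanishes if and only if $m\gg(\log N)^3$, although uniform convergence needs only $m\gg\log N$.
- **Class imbalance.** Moving from the pooled to the balanced objective has length $\Lambda=\log(p_0/p_1)$. If $\Lambda dr\le1$ and $\sqrt r/d\le\tau\le1/d$, the worst case is of order $Z_S\log(p_0/p_1)(\log N)^{3/2}/\sqrt n$.

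The upper bound rests on the following lemma: hypotheses that are almost tied in sample are overfitted by almost the same amount.

**Lemma 2.** *Consider a single cell with $k$ observations, where $\max\{1,\log k\}\le d\le k$. Let $F(h)=c_h+L_S(h)$ for arbitrary constants $c_h$, let $\hat h$ minimise $F$, and let $G=L_S-L_D$. For every $s>0$,*
$$\mathbb E\max_{h}\Big\{s\,|G(h)-G(\hat h)|-\big(F(h)-F(\hat h)\big)\Big\}\le768\,s^2d\sqrt{d/k}+\frac7k .$$

## 6 Conclusion

For finite classes with $\log n\ll\log N\ll m$, uniform convergence misses exactly one leading-order constraint on category-level losses, namely the mirror symmetry. That constraint restricts the direction of overfitting, but leaves room for test curves of any shape. For the signed gap, a guarantee of smaller order than the PAC rate appears only when the weights change by a relative amount below $1/\log N$.

Some questions remain. On extremely fine grids, Theorem 2 leaves a gap between $Kr^2$ and $Kr^{3/2}$. We do not claim that the exponent $2/3$ in $\varepsilon$ is optimal. Our examples are worst-case finite classes, so they do not show that logistic regression behaves as badly.

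## References

Anonymous. On learning with fairness trade-offs. Manuscript under double-blind review, n.d.

A. Agrawal, F. Pfisterer, B. Bischl, J. Chen, S. Sood, S. Shah, F. Buet-Golfouse, B. A. Mateen and S. Vollmer. Debiasing classifiers: is reality at variance with expectation? arXiv:2011.02407, 2020.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *JMLR*, 7, 2006.

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.

C. Cousins, I. E. Kumar and S. Venkatasubramanian. To pool or not to pool: analyzing the regularizing effects of group-fair training on shared models. arXiv:2402.18803, 2024.

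B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

O. Devillers, M. Glisse, X. Goaoc and R. Thomasse. Smoothed complexity of convex hulls by witnesses and collectors. *Journal of Computational Geometry*, 7(2), 2016.

M. Donini, L. Oneto, S. Ben-David, J. Shawe-Taylor and M. Pontil. Empirical risk minimization under fairness constraints. *NeurIPS*, 2018.

A. Fallah, M. I. Jordan and A. Ulichney. The statistical fairness-accuracy frontier. arXiv:2508.17622, 2025.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

O. Nachum and H. Jiang. Group-based fair learning leads to counter-intuitive predictions. arXiv:1910.02097, 2019.

## A Proofs

We use the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms (Boucheron et al., 2013). Note that $n_j+1\le n$, and that (1) implies $9<d\le m\le n$ and $r\le1$.

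### A.1 Elementary facts

Let $\mathrm{kl}(x\|\theta)$ be the binary relative entropy, $v=\theta(1-\theta)$ and $t\ge0$. Then
$$\mathrm{kl}(x\|\theta)\le t\ \Longrightarrow\ |x-\theta|\le\sqrt{2vt}+2t,\tag{4}$$
$$|x-\theta|\le\sqrt{2vt}-t\ \Longrightarrow\ x\in[0,1]\text{ and }\mathrm{kl}(x\|\theta)\le t.\tag{5}$$
Both are clear if $v=0$ or $x=\theta$. Otherwise put $y=|x-\theta|$. We have $\mathrm{kl}(x\|\theta)=\int_\theta^x\frac{x-u}{u(1-u)}\,du$, with $|u(1-u)-v|\le y$ in the integral. Hence $\mathrm{kl}\ge y^2/(2(v+y))$, which gives (4). The hypothesis of (5) gives $y^2\le2t(v-y)$. Thus $y<v$, so $x\in(0,1)$ and $\mathrm{kl}\le y^2/(2(v-y))\le t$.

Let $\bar X$ be the mean of $k$ i.i.d. variables in $[0,1]$ with expectation $\theta$. In the Bernoulli case, for $x\in\{0,1/k,\dots,1\}$,
$$\frac{e^{-k\,\mathrm{kl}(x\|\theta)}}{k+1}\le\mathbb P(\bar X=x)\le e^{-k\,\mathrm{kl}(x\|\theta)}.\tag{6}$$
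This follows by changing the parameter from $\theta$ to $x$, under which $x$ is a mode. The upper bound in (6) gives
$$\mathbb E\,e^{k\,\mathrm{kl}(\bar X\|\theta)}\le k+1,\tag{7}$$
and (7) extends to all $[0,1]$-valued variables by convexity (Maurer, 2004).

### A.2 Proof of Lemma 1

Every $\mathbf s\in[-1,1]^J$ is the product of a vector in $[0,1]^J$ and a sign vector. We treat the two in turn.

**Step 1: shrinking.** Let $\mathbf s\in[0,1]^J$, and let $h$ give the point of $\mathcal T_S$ nearest to $(\theta,g)$. Form $S'$ by redrawing each observation of cell $j$ independently with probability $1-s_j$. Then $S'$ has the law of $S$. Given $S$, the new vector $\mathbf G'(h)$ has mean $\mathbf s\odot\mathbf G(h)$, and each coordinate has variance at most $1/(4m)$. Multiplication by $\mathbf s$ does not increase distances, so
$$f(\theta,\mathbf s\odot g)\le f(\theta,g)+\tfrac12\sqrt{J/m}.$$

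**Step 2: smoothing.** Fix $a>0$. For an array $Y=(Y_h)_{h\in\mathcal H}$ of vectors in $\mathbb R^J$, put
$$\psi_h=\sqrt{a^2+\|\mathbf L_D(h)-\theta\|^2+\|Y_h-g\|^2},\qquad \Psi(Y)=-a\log\sum_he^{-\psi_h/a}.$$
Then $\Psi(Y)$ is within $ad$ of $\min_h\|(\mathbf L_D(h)-\theta,\,Y_h-g)\|$.

Differentiate along a direction $U$ with $\max_h\|U_h\|\le u$. We have $|\psi_h'|\le u$, $|\psi_h''|\le u^2/a$ and $|\psi_h'''|\le3u^3/a^2$. Taking averages $\langle\cdot\rangle$ and covariances under weights proportional to $e^{-\psi_h/a}$,
$$\Psi'''=\langle\psi'''\rangle-\frac3a\operatorname{Cov}(\psi',\psi'')+\frac1{a^2}\big\langle(\psi'-\langle\psi'\rangle)^3\big\rangle .$$
Therefore $|\Psi'''|\le14u^3/a^2$.

**Step 3: reflecting.** Let $\mathbf s\in\{-1,1\}^J$. The array $(\mathbf G(h))_h$ is a sum of independent centred arrays $X_i$, one per observation, with $\max_h\|X_{i,h}\|\le1/n_j$ in cell $j$. Replacing $X_i$ by $-X_i$ in the cells where $s_j=-1$ produces $(\mathbf s\odot\mathbf G(h))_h$.

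Make these replacements one at a time. The arrays $X_i$ and $-X_i$ have the same first and second moments. By Taylor's formula, each replacement therefore changes $\mathbb E\Psi$ by at most $5/(a^2n_j^3)$. Since $\|\mathbf s\odot\mathbf G(h)-g\|=\|\mathbf G(h)-\mathbf s\odot g\|$, we obtain
$$f(\theta,\mathbf s\odot g)\le f(\theta,g)+2ad+\frac{5J}{a^2m^2}.$$
Take $a=(dm^2)^{-1/3}$ and combine with Step 1. ∎

### A.3 Proof of Theorem 1

Let $Q=[0,1]^J\times[-1,1]^J$. It contains every diagram. It also contains every admissible set, because (E) gives $|g_j|\le\sqrt{d/(2m)}$.

**Step 1: the diagram concentrates.** Put $f_S(q)=\operatorname{dist}(q,\mathcal T_S)$. Changing one observation of cell $j$ changes $f_S(q)$ by at most $1/n_j$. McDiarmid's inequality gives
$$\mathbb P(|f_S(q)-f(q)|>u)\le2e^{-2mu^2/J}.$$
Both $f_S$ and $f$ are 1-Lipschitz. By a union bound over a grid of mesh $1/n$, the event
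$$\Omega=\Big\{\sup_Q|f_S-f|\le\alpha\Big\},\qquad\alpha=C_J\sqrt{(\log n)/m},$$
has probability at least $1-1/n$.

**Step 2: an admissible set.** Put $d'=d+(J+1)\log n$. By (7), independence of the cells and Markov's inequality, with probability at least $1-1/n$,
$$\sum_jn_j\,\mathrm{kl}\big(L_{S,j}(h)\,\|\,L_{D,j}(h)\big)\le d'\quad\text{for all }h.$$
Fix one sample $S_0\in\Omega$ with this property. For $(\theta,g)\in\mathcal T_{S_0}$, let $v_j=\theta_j(1-\theta_j)$ and $t_j=\mathrm{kl}(\theta_j+g_j\|\theta_j)$. Define $\tilde g_j$ by truncating $g_j$ at $\pm\sqrt{2v_jt_jd/d'}$. Then $(\theta,\tilde g)$ satisfies (E). By (4) and $t_j\le d'/m$,
$$|g_j-\tilde g_j|\le\frac{\sqrt{d'}-\sqrt d}{\sqrt{2m}}+\frac{2d'}m\le C_J\varepsilon .$$
Let $\mathcal A$ consist of all the points $(\theta,\mathbf s\odot\tilde g)$ with $\mathbf s\in[-1,1]^J$. This set is deterministic and admissible.

**Step 3: proof of (a).** Let $S\in\Omega$. A point of $\mathcal T_S$ has $f\le\alpha$, hence $f_{S_0}\le2\alpha$. It is therefore within $C_J\varepsilon$ of $\mathcal A$.

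Conversely, every point of $\mathcal A$ can be written $(\theta,\mathbf s\odot g)$ with $(\theta,g)\in\mathcal T_{S_0}$ and $\mathbf s\in[-1,1]^J$. Since $f(\theta,g)\le\alpha$, Lemma 1 gives $f_S(\theta,\mathbf s\odot g)\le2\alpha+C_J\varepsilon$.

**Step 4: the construction for (b).** Cover $Q$ by $(2n^2)^J\le n^{3J}$ cubes of side $1/n$. Form $\mathcal A'$ by choosing a point of $\mathcal A$ in each cube that meets $\mathcal A$. Put $d_0=d-7J\log n\ge0$. For each $(\theta,g)\in\mathcal A'$, with $v_j=\theta_j(1-\theta_j)$, define
$$t_j=\frac{d_0}{d}\cdot\frac{g_j^2}{2v_j},\qquad b_j=\sqrt{2v_jt_j},\qquad R_j=\lfloor n^4e^{n_jt_j}\rfloor .$$
Then $\sum_jn_jt_j\le d_0$, $t_j\le\varepsilon$, and
$$0\le|g_j|-b_j\le\frac{\sqrt d-\sqrt{d_0}}{\sqrt{2m}}\le C_J\varepsilon.$$

For each $(\theta,g)\in\mathcal A'$, an observation in cell $j$ carries a family of $R_j$ independent Bernoulli($\theta_j$) coins. A hypothesis consists of a point of $\mathcal A'$ and one coin from each of its $J$ families. Its loss in cell $j$ is the value of its $j$-th coin. There are at most $n^{3J}n^{4J}e^{d_0}=N$ hypotheses, and at most $n^{3J+1}$ families.

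**Step 5: each family fills an interval.** By (7) and a union bound, except with probability $n^{-2}$, the empirical mean $x$ of every coin satisfies
$$n_j\,\mathrm{kl}(x\|\theta_j)\le n_jt_j+(3J+8)\log n.$$
By (4), this gives $|x-\theta_j|\le b_j+C_J\varepsilon$.

By (5) and (6), a given multiple of $1/n_j$ within $b_j-t_j$ of $\theta_j$ is missed by the whole family with probability at most $\exp(-R_je^{-n_jt_j}/n)\le e^{-n^2}$. So all these values are attained in all families, except with probability $n^{3J+2}e^{-n^2}\le n^{-2}$.

If $b_j-t_j\ge1/n_j$, the attained deviations $x-\theta_j$ are thus $2\varepsilon$-dense in $[-b_j,b_j]$. Otherwise $b_j\le2\varepsilon$. In either case, the deviations of the family form a set within Hausdorff distance $C_J\varepsilon$ of $[-|g_j|,|g_j|]$.

It follows that $\mathcal T_S$ is within $C_J\varepsilon$ of
$$\bigcup_{(\theta,g)\in\mathcal A'}\{\theta\}\times\prod_j[-|g_j|,|g_j|].$$
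This union lies in $\mathcal A$ by (M). It contains $\mathcal A'$, which is $\sqrt{2J}/n$-dense in $\mathcal A$. This proves (b). ∎

### A.4 Proof of Proposition 2

Here implied constants may depend on $p_0,p_1$ and $\bar\lambda$. Recall that $\varepsilon=o(\rho)$.

**Step 1: proof of (a).** Take the consistent family given by Proposition 1. In (3), let $\lambda'=\lambda$ and let $\mathbf s$ set the positive coordinates of $g_\lambda$ to zero, keeping the others. The coefficients $p_0-\lambda$ and $p_1+\lambda$ of $\Phi_\lambda$ are bounded away from zero, so those positive coordinates are $O(\varepsilon)$. Condition (E) gives $\sum_jp_jg_{\lambda,j}^2\le\rho^2$. Hence $-g_\lambda$ is within $O(\varepsilon)$ of $\rho E_+$.

**Step 2: a short training curve.** Put
$$\omega=(\varepsilon/\rho)^{1/4},\qquad\kappa=\rho\omega^2,\qquad b_n=(\tfrac12,\tfrac12+\omega).$$
Then $\omega\to0$ and $\varepsilon/\kappa\to0$. Also $\rho=o(\omega)$, because $\varepsilon\ge\rho^{4/3}$. Let $x_\lambda$ be the point of the half-plane $\{x_1>x_0\}$ with
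$$p\cdot x_\lambda=p\cdot b_n+\kappa\lambda^2/2,\qquad\phi(x_\lambda)=\phi(b_n)-\kappa\lambda .$$
For each of the three penalties this point exists for large $n$, and $x_\lambda=b_n+O(\rho\omega)$. Moreover,
$$\Phi_\lambda(x_{\lambda'})-\Phi_\lambda(x_\lambda)=\kappa(\lambda'-\lambda)^2/2 .$$

**Step 3: attaching the test curve.** Let $g_\lambda=(1-\omega)\rho\gamma(\lambda)$ and $\theta_\lambda=x_\lambda+g_\lambda$. Since $4\theta_{\lambda,j}(1-\theta_{\lambda,j})=1-O(\omega^2)$, the set
$$\mathcal A=\{(\theta_\lambda,\mathbf s\odot g_\lambda):\lambda\in[0,\bar\lambda],\ \mathbf s\in[-1,1]^2\}$$
is admissible for large $n$. Take the problem given by Theorem 1(b), and work on the event in (2).

The training vector of a point of $\mathcal A$ is $\theta_{\lambda'}+\mathbf s\odot g_{\lambda'}=x_{\lambda'}+u$, with $u\ge0$ coordinatewise, and $u=0$ is allowed. Within $O(\rho)$ of $b_n$ we have $x_1>x_0$. There, both partial derivatives of $\Phi_\lambda$ are bounded and exceed some $c_0>0$; for the squared gap they are $p_j+O(\omega)$. Therefore
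$$\Phi_\lambda(x_{\lambda'}+u)\ge\Phi_\lambda(x_\lambda)+\kappa(\lambda'-\lambda)^2/2+c_0\|u\| .$$
Some hypothesis has empirical objective at most $\Phi_\lambda(x_\lambda)+O(\varepsilon)$. So every minimiser is within $O(\varepsilon)$ of a point of $\mathcal A$ with $\|u\|=O(\varepsilon)$ and $(\lambda'-\lambda)^2=O(\varepsilon/\kappa)=o(1)$. Uniform continuity of $\gamma$ gives (b). ∎

### A.5 Proof of Lemma 2

Write $r_k=\sqrt{d/k}\le1$. Hoeffding's lemma gives $\mathbb E\max_h|G(h)|\le r_k$. The left-hand side of the lemma is thus at most $2sr_k$, which suffices if $s>1/(384d)$. Otherwise put $t=384s^2d$, so that $t\le s<1$.

Let $h$ attain the maximum, and set
$$\mu=F(h)-F(\hat h)\ge0,\qquad z=G(h)-G(\hat h).$$
Let $V$ be the variance of $\ell(h,\cdot)-\ell(\hat h,\cdot)$ on a fresh observation.

**Step 1: a large $z$ needs a large $V$.** Apply Bernstein's inequality to all ordered pairs of hypotheses. Except with probability $N^2e^{-3d}\le1/k$, it gives $|z|\le\sqrt{6Vd/k}+4d/k$. Since $|z|\le2$ always, there is $\zeta\ge0$ with
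$$|z|\le\sqrt{6Vd/k}+\zeta,\qquad\mathbb E\zeta\le6r_k^2.\tag{8}$$

**Step 2: resampling.** Redraw each observation independently with probability $t$, and let $F'$ be the new objective. Given $S$, the variable $F'(\hat h)$ has mean $F(\hat h)-tG(\hat h)$, and
$$F'(h)-F'(\hat h)=\mu-tz+W .$$
Here $W$ is a sum of independent centred terms, each bounded by $2/k$, and its variance $\sigma^2$ is at least $tV/k$. With $W_-=\max\{-W,0\}$, comparing $h$ with $\hat h$ gives
$$\min F'\le F'(\hat h)-\big(W_--\mu-t|z|\big).$$
But $\min F'$ and $\min F$ have the same law. Taking expectations,
$$\mathbb E\big[W_--\mu-t|z|\big]\le tr_k.\tag{9}$$

**Step 3: the gain from switching.** Given $S$, we have $\mathbb EW^4\le3\sigma^4+4\sigma^2/k^2$. If $\sigma\ge2/k$, Hölder's inequality gives $\mathbb E|W|\ge\sigma^3/\sqrt{\mathbb EW^4}\ge\sigma/2$. Since $W$ is centred, in all cases
$$\mathbb E[W_-\mid S]\ge\frac\sigma4-\frac1{2k}.$$
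By (8), $\sigma\ge\sqrt{t/(6d)}\,(|z|-\zeta)=8s(|z|-\zeta)$. Substituting in (9) and using $t\le s$,
$$\mathbb E\big[s|z|-\mu\big]\le384s^2dr_k+\frac1{2k}+12sr_k^2 .$$
Finally, $12sr_k^2\le12sr_k^{3/2}\le6s^2dr_k+6/k$ by the arithmetic–geometric mean inequality. ∎

### A.6 Proof of Theorem 2

Write $w_k=w(\lambda_k)$.

**Step 1: one step of the grid.** Let $h=h_{\lambda_{k-1}}$ and $h'=h_{\lambda_k}$, and put
$$x_1=L_{S,1}(h)-L_{S,1}(h'),\qquad x_0=L_{S,0}(h')-L_{S,0}(h).$$
Optimality gives $w_{k-1}x_1\le x_0\le w_kx_1$, so $x_0,x_1\ge0$. The change in test disparity is $y_1+y_0$, where
$$y_1=L_{D,1}(h')-L_{D,1}(h),\qquad y_0=L_{D,0}(h)-L_{D,0}(h').$$
For $j=0,1$ we have $y_j\le|G_j(h)-G_j(h')|-x_j$. In particular, $\mathbb E\,\mathrm{Rev}\le4Kr$.

Condition on cell 0 and apply Lemma 2 to cell 1, with $F=L_{S,0}/w_{k-1}+L_{S,1}$ and $\hat h=h$. Here
$$F(h')-F(h)\le(e^\tau-1)x_1\le2\tau x_1.$$
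Similarly, condition on cell 1 and apply it to cell 0, with $F=L_{S,0}+w_kL_{S,1}$ and $\hat h=h'$. Here $F(h)-F(h')\le2\tau x_0$.

If $\Xi_j\ge0$ denotes the maximum in the lemma, we obtain
$$(y_j)_+\le\Xi_j/s+(2\tau/s-1)_+\,x_j,\qquad\mathbb E\,\Xi_j\le768s^2dr+7/m .$$

**Step 2: proof of (a).** Along the grid, each $x_j$ telescopes to at most 1. Hence, for every $s>0$,
$$\mathbb E\,\mathrm{Rev}\le CK\Big(sdr+\frac1{ms}\Big)+2\,(2\tau/s-1)_+ .$$
Let $s_0=(mdr)^{-1/2}$, so that $s_0dr=1/(ms_0)=r^{3/2}$. The choice $s=\max\{s_0,2\tau\}$ gives $C(\Lambda dr+Kr^{3/2})$. The choice $s=\max\{s_0,\sqrt{\tau/(Kdr)}\}$ gives $C(\sqrt{\Lambda dr}+Kr^{3/2})$. Together with the bound $4Kr$, this proves (a).

**Step 3: the best of many coins is predictable.** Let each observation of cell 1 carry $R=\lfloor\sqrt N\rfloor$ independent fair coins $\xi_i\in\{0,1\}$. Let $U$ be the smallest of their empirical means. We claim that for every $\delta>0$ there is $\nu\in[0,\frac12-\frac r8]$ with
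$$\mathbb P(|U-\nu|\le\delta)\ge c\min\{1,\max\{r,rm\delta\}\}.\tag{10}$$

Let $T$ be the distribution function of $\mathrm{Bin}(m,\frac12)$, and let $u^*$ be the least integer with $T(u^*)\ge1/R$. The integer $u=\lfloor m(\frac12-\frac r8)\rfloor$ satisfies $|u/m-\frac12|\le r/4$, because $mr\ge8$. From $\mathrm{kl}(x\|\frac12)\le4(x-\frac12)^2$, (6) and (1),
$$T(u)\ge e^{-d/4}/n\ge2e^{-d/2}\ge1/R .$$
So $u^*\le m(\frac12-\frac r8)$.

For $1\le u\le u^*$, the ratio of the binomial masses at $u-1$ and $u$ is $u/(m-u+1)\le e^{-r/2}$. Hence $T(u-1)\le e^{-r/2}T(u)$ for all $u\le u^*$. With $q=\lceil4/r\rceil$, this gives $T(u^*-1-q)\le e^{-2}/R$. Also $\mathbb P(mU>u^*)\le(1-1/R)^R\le e^{-1}$. Therefore
$$\mathbb P(u^*-q\le mU\le u^*)\ge1-e^{-2}-e^{-1}.$$
This window contains at most $6/r$ integers. Split it into runs of $\lfloor m\delta\rfloor+1$ consecutive integers, the last possibly shorter. Taking $m\nu$ to be a non-negative integer in the most probable run proves (10).

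**Step 4: the example.** Let $x=\min\{r/200,\,1/(8K)\}$, and take $\nu$ from (10) with $\delta=x\tau$. For $l=0,\dots,K$, define
$$a_l=\tfrac58-lx,\qquad c_0=0,\qquad c_l=c_{l-1}+x\,w_0e^{(l-1/2)\tau}\quad(l\ge1).$$
Every hypothesis has a *level* $l$, and its loss on cell 0 is the constant $c_l$. On cell 1:

- an even level has one hypothesis, with constant loss $a_l$;
- an odd level has $R$ hypotheses, with losses $a_l+(\xi_i-\nu)/4$, using the same coins at all odd levels.

There are at most $K\sqrt N+1$ hypotheses when $K=1$, and at most $K\sqrt N$ when $K\ge2$, so at most $N$ in either case. Losses lie in $[0,\frac14]$ on cell 0, since $w_K\le2$, and in $[\frac38,\frac78]$ on cell 1. The signed and absolute gaps therefore coincide.

**Step 5: the path alternates.** Put $F_k(l)=c_l/w_k+a_l$. Then
$$F_k(l)-F_k(l-1)=x\big(e^{(l-k-1/2)\tau}-1\big).$$
Consequently, for $l\ne k$,
$$F_k(l)-F_k(k)\ge x(1-e^{-\tau/2})\ge x\tau/3.$$
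The least value of $L_{S,0}/w_k+L_{S,1}$ at level $l$ is $F_k(l)$ if $l$ is even, and $F_k(l)+(U-\nu)/4$ if $l$ is odd. So on the event $|U-\nu|\le x\tau$, every minimiser at $\lambda_k$ has level $k$, for all $k$ at once.

On this event, at each odd $k$ the test disparity rises by at least
$$\tfrac14(\tfrac12-\nu)-3x\ge r/64.$$
Using (10) and $mr^2=d$, we conclude that
$$\mathbb E\,\mathrm{Rev}\ge c\max\big\{Kr^2,\ \min\{Kr,\ K\tau dr,\ \tau d\}\big\}.\tag{11}$$

**Step 6: passing to a sub-grid.** Deleting grid points cannot increase $\mathrm{Rev}$. Let $K'=\lceil M/r\rceil\le K$, and take a sub-grid with $K'$ steps of size $\tau'=\lfloor K/K'\rfloor\tau$. Then $\Lambda/(2K')\le\tau'\le\Lambda/K'$. Since $\Lambda\le\log(2p_0/p_1)\le d$,
$$\tau'\le\Lambda r/M=\max\{\tau,\ 1/d,\ \sqrt{\Lambda r/d}\}\le1,$$
so (11) applies to the example built on this sub-grid. We bound the three terms of its minimum.

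- The first is $K'r\ge M$.
- The second is $K'\tau'dr\ge\Lambda dr/2\ge M/2$.
- For the third, if $K'=1$ then $\tau'd=\Lambda d\ge M$. Otherwise $K'\le2M/r$, and $\tau'd\ge\Lambda dr/(4M)\ge M/4$.

The sub-grid example thus has $\mathbb E\,\mathrm{Rev}\ge cM$, and the full-grid example has $\mathbb E\,\mathrm{Rev}\ge cKr^2$. The larger of the two proves (b).

Finally, $\tau\ge\max\{\sqrt r/d,\,K/m\}$ implies both $Kr^{3/2}\le M$ and $K\le m<\sqrt N$. This gives the last assertion of the theorem. ∎
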